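\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\title{Resolvability on Continuous Alphabets for Mixing Channels and Regular Stationary Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the resolvability region under the variational distance for a large class of channels and target processes with memory. The channel is stationary with a Polish output alphabet. It is either uniformly weakly mixing, with no compactness or continuity required, or continuous and ergodic with a compact input alphabet. The target is any stationary process whose present has finite mutual information with its past. For ergodic targets, the optimal rate is a limit of minimal mutual informations, and the strong converse holds. For the continuous channels, this rate is the least information rate of a stationary input that induces the target. For nonergodic targets, we find the limit of the optimal distance at all but countably many rates. The theorem of Frey, Bjelakovi\'c and Sta\'nczak on memoryless channels and i.i.d.\ targets is a special case.
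\end{abstract}

\section{Introduction}

Channel resolvability asks how many codewords are needed so that a uniformly chosen one, sent through a channel, produces nearly a prescribed output distribution. It underlies many proofs of strong secrecy~\cite{BL}. In wireless applications the alphabets are continuous, and colored noise, intersymbol interference and correlated fading introduce memory into both the channel and the signal to be imitated.

The problem goes back to Wyner~\cite{Wyner} and, for the variational distance used here, to Han and Verd\'u~\cite{HV1}. The behavior of random codebooks is well understood. There are nonasymptotic bounds~\cite{Hayashi}, doubly exponential concentration bounds~\cite{Cuff,LCV} and, for finite memoryless channels, exact exponents~\cite{YC}.

Less is known about the best codebooks for a given target. For finite memoryless channels and i.i.d.\ targets, Watanabe and Hayashi~\cite{WH} showed that the optimal rate is the least mutual information of an input inducing the target, and they proved the strong converse. Hayashi, Cheng and Gao~\cite{HCG} extended this to finite-dimensional classical-quantum channels. Frey, Bjelakovi\'c and Sta\'nczak~\cite[Theorem~1]{FBS} obtained the same formula, with a weak converse, for memoryless channels with a compact input alphabet and a setwise continuous kernel. They asked whether these two conditions are needed.

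For ergodic targets on finite alphabets, the optimal rate is known when the channel is noiseless~\cite{SV} or memoryless of full rank~\cite{HV2}. In both cases the target determines the input. Mixed sources and the noiseless channel are treated in~\cite{NH}. Yagi~\cite{Yagi} gave a formula for general channels on countable alphabets. It is an infimum of spectral sup-information rates over all input sequences whose outputs approximate the target, and it is evaluated there for finite memoryless channels. By itself it does not tell whether the strong converse holds or whether stationary inputs suffice.

\emph{This paper characterizes the region for stationary channels that are uniformly weakly mixing, or continuous and ergodic, and for all stationary targets whose present has finite mutual information with their past.} Compared with~\cite[Theorem~1]{FBS}, both the channel and the target may have memory, and mixing channels need neither compactness nor continuity. We also find the limit of the optimal distance at all but countably many rates, which for ergodic targets gives the strong converse. Two examples show that neither the assumption on the channel nor that on the target can be omitted. We make no claim about the speed of convergence.

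Memory obstructs the usual direct proof. Independent repetitions of a good input block do not reproduce the target, and without compactness there may be no stationary input to which an ergodic theorem could be applied. We therefore derive both directions from one estimate, Lemma~\ref{lem:density}. It uses a dual form of the minimal mutual information to bound the information density from below, with high probability, for every coupling of a channel output with the target. This gives the converse. For a nearly optimal input the bound agrees with the mean of the information density, which must then concentrate. This gives the direct part.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural and $\inf\emptyset=\infty$. We write $W(f)$ for $\int f\,dW$, $D(W\|V)$ for the Kullback-Leibler divergence and $\tv{W-V}:=\sup_B(W(B)-V(B))$ for the variational distance. The shift on two-sided sequences is $(Ty)_j=y_{j+1}$. A function $f$ of $m$ symbols is identified with $y\mapsto f(y_1,\dots,y_m)$, so $f\circ T^j$ depends on $y_{j+1},\dots,y_{j+m}$. If $S$ is the law of a process, $S_n$ is the law of its coordinates $1,\dots,n$.

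The \emph{input alphabet} $\cX$ is an arbitrary measurable space and the \emph{output alphabet} $\cY$ is Polish. The \emph{admissible inputs} form a nonempty set $\sX\subseteq\cX^\Z$ with $T\sX=\sX$, which allows peak or run-length constraints. A \emph{stationary channel} is a stochastic kernel $x\mapsto K_x$ from $\sX$ to $\cY^\Z$ with $K_{Tx}=K_x\circ T^{-1}$. We write $K_{x,n}$ for $(K_x)_n$. An input law $P$ induces a joint law $P\otimes K$ and an output law $PK$. The channel is \emph{memoryless} if $\sX=\cX^\Z$ and the outputs $Y_j$ are obtained independently from the $x_j$ through one fixed kernel. It is \emph{continuous} if $\cX$ is compact metric, $\sX$ is closed and $x\mapsto K_x$ is weakly continuous.

We consider channels with one of the following two properties.
\begin{itemize}
\item[(A)] \emph{Uniformly weakly mixing.} For every $m$ we have $\frac1N\sum_{k=0}^{N-1}\alpha_m(k)\to0$, where
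\[
\alpha_m(k):=\sup\big\{|\mathrm{Cov}_{K_x}(f,g\circ T^k)|:\ x\in\sX,\ f,g:\cY^m\to[0,1]\text{ measurable}\big\}.
\]
\item[(B)] \emph{Continuous and ergodic.} The channel is continuous, and $P\otimes K$ is ergodic for every stationary ergodic $P$.
\end{itemize}
Ergodicity in (B) is the classical notion~\cite{Gray}, and (A) is a uniform version of Adler's mixing condition~\cite{Adler}. Every memoryless channel satisfies (A). So does every channel $Y_j=\varphi(T^jx,\xi_j)$ driven by a stationary process $\xi$ such that, for each $m$, the law of $(\xi_1^m,\xi_{k+1}^{k+m})$ tends to the product of its marginals in variational distance as $k\to\infty$. By Scheff\'e's lemma, this includes Gaussian vector processes whose finite-dimensional covariance matrices are nonsingular and whose covariance function tends to zero. Thus (A) covers colored noise and correlated Rayleigh fading generated by such processes, with or without intersymbol interference.

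A \emph{target} is a stationary law $Q$ on $\cY^\Z$. We call it \emph{regular} if
\[
J(Q):=I(Y_0;Y_{-1},Y_{-2},\dots)=\lim_{n\to\infty}\tfrac1nD(Q_n\|Q_1^{\otimes n})
\]
is finite. The second expression follows from the chain rule. Regular targets include all stationary processes on finite alphabets, all i.i.d.\ processes, stationary Markov processes with $I(Y_0;Y_1)<\infty$, and Gaussian processes whose spectral density has an integrable logarithm.

A Polish space is homeomorphic to a Borel subset of a compact metric space. Enlarging $\cY$ in this way preserves all our hypotheses and all quantities in our theorems, so in the general proofs we take $\cY$ compact metric. Let $Q^y$ be the weak limit of $\frac1n\sum_{j=0}^{n-1}\delta_{T^jy}$ where it exists. It depends only on $y$, and $Q^{Ty}=Q^y$. By the ergodic decomposition theorem, for every stationary $S$ the \emph{component} $Q^y$ exists and is stationary and ergodic for $S$-almost every $y$, and
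\begin{equation}
\label{eq:decomp}
S=\int Q^y\,S(dy).
\end{equation}

A \emph{codebook} of block length $n$ and rate $R\ge0$ is a tuple $\cC$ of $M=\lceil e^{nR}\rceil$ elements of $\sX$. It induces the output law $K_\cC:=\frac1M\sum_{l=1}^MK_{\cC(l),n}$. Only the input symbols that influence $Y_1^n$ matter, so for memoryless channels this is the usual notion.

\section{Resolvability Region}

Given $K$ and $Q$, let
\[
\varepsilon_n(R):=\inf_\cC\tv{K_\cC-Q_n},
\]
where $\cC$ ranges over codebooks of block length $n$ and rate $R$. As in~\cite{FBS}, $R$ is \emph{achievable} if $\liminf_n\varepsilon_n(R)=0$, and the closure of the achievable rates is the \emph{resolvability region} $\mathcal S_{K,Q}$.

An \emph{$(n,\delta)$-approximation} of a stationary law $S$ is a finitely supported law $P$ on $\sX$ together with probability measures $V_x$ on $\cY^n$ such that
\[
\sum_xP(x)V_x=S_n,\qquad\sum_xP(x)\tv{V_x-K_{x,n}}\le\delta.
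\]
Its mutual information is $I(P,V):=\sum_xP(x)D(V_x\|S_n)$. Define
\begin{equation}
\label{eq:r}
r_n(S):=\sup_{\delta>0}\ \inf\{I(P,V):(P,V)\text{ is an $(n,\delta)$-approximation of }S\},\qquad
r(S):=\lim_{n\to\infty}\frac{r_n(S)}n.
\end{equation}
We show in Section~\ref{sec:direct} that this limit exists in $[0,\infty]$ for a regular target $Q$ and for almost all of its components, and that $y\mapsto r(Q^y)$ is measurable.

\begin{theorem}
\label{thm:main}
Let $K$ be a stationary channel satisfying (A) or (B), and let $Q$ be a regular target.
\begin{enumerate}
\item If $Q$ is ergodic, then $\mathcal S_{K,Q}=\{R\in\R:R\ge r(Q)\}$, and
\[
\lim_{n\to\infty}\varepsilon_n(R)=
\begin{cases}0,&R>r(Q),\\1,&0\le R<r(Q).\end{cases}
\]
\item Whether or not $Q$ is ergodic, every $R\ge0$ satisfies
\begin{equation}
\label{eq:main}
Q\{y:r(Q^y)>R\}\le\liminf_{n\to\infty}\varepsilon_n(R)\le\limsup_{n\to\infty}\varepsilon_n(R)\le Q\{y:r(Q^y)\ge R\}.
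\end{equation}
The two ends agree for all but countably many $R$, and
$\mathcal S_{K,Q}=\{R\in\R:R\ge\operatorname{ess\,sup}_{y\sim Q}r(Q^y)\}$.
\end{enumerate}
\end{theorem}

The upper bound in \eqref{eq:main} follows from Theorem~\ref{thm:direct} in Section~\ref{sec:direct}, and the lower bound from Theorem~\ref{thm:converse} in Section~\ref{sec:converse}. The other assertions follow from \eqref{eq:main}, since $Q^y=Q$ almost surely when $Q$ is ergodic. The next two results identify $r(Q)$. They are proved in Section~\ref{sec:eval}.

\begin{theorem}
\label{thm:formula}
Let $K$ be a stationary channel and $Q$ a regular target.
\begin{enumerate}
\item Each block length gives a lower bound on $r(Q)$, and these bounds are tight:
\begin{equation}
\label{eq:sup}
r(Q)=\sup_{n\ge1}\frac{r_n(Q)+D(Q_n\|Q_1^{\otimes n})}n-J(Q).
\end{equation}
\item If $K$ is continuous, then
\begin{equation}
\label{eq:stationary}
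r(Q)=\inf\{\bar I(P):P\text{ stationary},\ PK=Q\},
\end{equation}
where $\bar I(P):=\lim_n\frac1nI(X;Y_1^n)$ under $P\otimes K$ and $X$ is the whole input sequence. A finite infimum is attained, and it is attained by an ergodic $P$ if $Q$ is ergodic.
\item If $K$ is memoryless and $Q$ is i.i.d., then $r(Q)=r_1(Q)$. If $K$ is also continuous, this is the infimum of $I(X_1;Y_1)$ over the single-letter inputs that induce $Q_1$.
\end{enumerate}
\end{theorem}

Setwise continuity implies weak continuity, so Theorems~\ref{thm:main} and~\ref{thm:formula} contain \cite[Theorem~1]{FBS}. Without compactness, the tolerance $\delta$ in \eqref{eq:r} is needed. For the memoryless channel $x\mapsto\mathcal N(x,1)$ on $\cX=(0,1]$, no input induces $\mathcal N(0,1)$, and yet $r_1=0$ for this target.

\begin{corollary}
\label{cor:gauss}
Let $\sX=\R^\Z$ and $Y_j=\sum_{l=0}^\ell g_lx_{j-l}+\xi_j$ with $g_0\neq0$. Let the noise $\xi$ and the target $Q$ be centered stationary Gaussian, with spectral densities $\phi_\xi$ and $\phi_Q$ whose logarithms are integrable. Then part 1 of Theorem~\ref{thm:main} applies, with
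\[
r(Q)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{\phi_Q(\omega)}{\phi_\xi(\omega)}\,d\omega
\]
if $\phi_Q\ge\phi_\xi$ almost everywhere, and $r(Q)=\infty$ otherwise.
\end{corollary}

For a nonergodic example, take the AWGN channel with unit noise variance. Let the target be i.i.d.\ $\mathcal N(0,\Theta)$ given $\Theta$, where $\Theta$ has an atomless law on a compact subset of $(0,\infty)$. Then $J(Q)\le I(\Theta;Y_0)<\infty$, and \eqref{eq:main} gives $\varepsilon_n(R)\to1-\Pr\{1\le\Theta\le e^{2R}\}$.

\section{Direct Results}
\label{sec:direct}

We prove achievability in the following form.

\begin{theorem}
\label{thm:direct}
Let $K$ be a stationary channel satisfying (A) or (B), $Q$ a regular target, $R\ge0$ and $t>0$. There are finitely supported laws $P_n$ on $\sX$ such that, for all large $n$, a codebook of rate $R$ with codewords drawn independently from $P_n$ satisfies
\[
\Pr\big\{\tv{K_\cC-Q_n}>Q\{y:r(Q^y)\ge R\}+2t\big\}\le\exp(-2t^2e^{nR}).
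\]
\end{theorem}

We begin with a dual description of $r_n$. From now on fix $\mu_n:=Q_1^{\otimes n}$, also when laws other than $Q$ are considered. For $L>0$ and a probability measure $W$ on $\cY^m$, let
\[
\cH_{m,L}:=\{h\in C(\cY^m):\|h\|_\infty\le L,\ \mu_m(e^h)\le1\},\qquad
D_L(W):=\sup_{h\in\cH_{m,L}}W(h),
\]
and put $\cH_m:=\bigcup_L\cH_{m,L}$. The set $\cH_{m,L}$ is convex. The function $D_L$ takes values in $[0,L]$, is weakly lower semicontinuous, and is $2L$-Lipschitz in the variational distance. By the Donsker-Varadhan formula~\cite{DE}, $D_L(W)\uparrow D(W\|\mu_m)$ as $L\to\infty$.

We use two elementary facts. First, for $m\le n$,
\begin{equation}
\label{eq:slide}
h_0,\dots,h_{n-m}\in\cH_{m,L}\quad\Longrightarrow\quad\frac1m\sum_{j=0}^{n-m}h_j\circ T^j\in\cH_{n,nL/m}.
\end{equation}
To see this, group the $j$ by their residue modulo $m$, apply convexity of the exponential to the average over the $m$ groups, and note that the terms within a group are independent under $\mu_n$. Second, if $G\in\cH_n$ and $W\ll\mu_n$, then
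\begin{equation}
\label{eq:change}
W\Big\{\log\frac{dW}{d\mu_n}<G-u\Big\}\le\mu_n(e^{G-u})\le e^{-u}.
\end{equation}

Our test functions are
\[
\cF_m:=\{f\in C(\cY^m):\text{there is $L$ with }K_{x,m}(f)\le D_L(K_{x,m})\text{ for all }x\in\sX\}.
\]
For stationary $S$, define
\[
a_m(S):=\sup_{f\in\cF_m}S(f),\qquad\Delta_m(S):=\sup_{h\in\cH_m}S(h)=D(S_m\|\mu_m).
\]
If $h\in\cH_{m,L}$ and $h'\in\cH_{k,L'}$, then $h+h'\circ T^m\in\cH_{m+k,L+L'}$. Hence
\begin{equation}
\label{eq:super}
D_{L+L'}(K_{x,m+k})\ge D_L(K_{x,m})+D_{L'}(K_{T^mx,k}),
\end{equation}
and $f+f'\circ T^m\in\cF_{m+k}$ whenever $f\in\cF_m$ and $f'\in\cF_k$. So $a_m(S)$ and $\Delta_m(S)$ are nonnegative and superadditive in $m$, and Fekete's lemma gives
\[
a(S):=\lim_m\frac{a_m(S)}m=\sup_m\frac{a_m(S)}m,\qquad
\Delta(S):=\lim_m\frac{\Delta_m(S)}m=\sup_m\frac{\Delta_m(S)}m.
\]
As $C(\cY^m)$ is separable, $a$ and $\Delta$ are each a supremum of countably many functionals $S\mapsto S(f)/m$. They are therefore measurable, and \eqref{eq:decomp} gives
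\begin{equation}
\label{eq:convex}
a(S)\le\int a(Q^y)\,S(dy),\qquad\Delta(S)\le\int\Delta(Q^y)\,S(dy).
\end{equation}

\begin{lemma}[Duality]
\label{lem:dual}
Let $K$ be any stationary channel and let $S$ be stationary with $\Delta(S)<\infty$. Then $r_n(S)=a_n(S)-\Delta_n(S)$ for all $n$. In particular, $r(S)$ exists and equals $a(S)-\Delta(S)$.
\end{lemma}

\begin{proof}
Abbreviate $W_x=K_{x,n}$, $\mu=\mu_n$, $a_n=a_n(S)$ and $\Delta_n=\Delta_n(S)$. Every $(n,\delta)$-approximation satisfies
\begin{equation}
\label{eq:golden}
\sum_xP(x)D(V_x\|\mu)=I(P,V)+\Delta_n.
\end{equation}
For $f\in\cF_n$ with constant $L$, the Lipschitz property of $D_L$ gives
\[
V_x(f)\le D(V_x\|\mu)+2(L+\|f\|_\infty)\tv{V_x-W_x}.
\]
Averaging and letting $\delta\to0$ yields $S(f)\le r_n(S)+\Delta_n$. Thus $r_n(S)\ge a_n-\Delta_n$.

For the reverse inequality assume $a_n<\infty$. Put $s:=dS_n/d\mu$ and $\Psi(v):=\mu(v\log v)\ge-1/e$. Fix $L\ge1$ and let $\eta:=-\log(1-e^{-L})$.

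\emph{Truncation.} Let $w_x$ be the density of the absolutely continuous part of $W_x$, set to $\infty$ on a $\mu$-null set carrying the singular part. Let $v_x:=\min(w_x,e^L)$. The measure $W_x-v_x\mu$ is nonnegative, has mass $t_x:=1-\mu(v_x)$, and is carried by $\{v_x=e^L\}$. The function
\[
h:=\log\big((1-e^{-L})v_x+e^{-L}\big)
\]
satisfies $|h|\le L$, $\mu(e^h)\le1$ and $h\ge\log v_x-\eta$. Choose continuous $h_k$ with $|h_k|\le L$ and $h_k\to h$ in $L^1(\mu+W_x)$. The numbers $\log^+\mu(e^{h_k})$ tend to zero, and $h_k-\log^+\mu(e^{h_k})\in\cH_{n,L+1}$ for large $k$. Therefore
\begin{equation}
\label{eq:trunc}
D_{L+1}(W_x)\ge W_x(h)\ge\Psi(v_x)+Lt_x-\eta.
\end{equation}

\emph{Minimax.} For $|f|\le L$ define the finite number $c(f):=\inf_x\big(\Psi(v_x)-\mu(v_xf)\big)$. We have $W_x(f)\le\mu(v_xf)+Lt_x$. If $f$ is continuous, \eqref{eq:trunc} thus shows that $f+c(f)-\eta\in\cF_n$, and so
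\begin{equation}
\label{eq:cf}
\mu(sf)+c(f)\le a_n+\eta.
\end{equation}
Since $v_x\le e^L$ for all $x$, the left side is continuous under bounded $\mu$-almost everywhere convergence. Hence \eqref{eq:cf} holds on the whole ball $B$ of radius $L$ in $L^\infty(\mu)$. For finitely supported $P$, put $\bar v:=\sum_xP(x)v_x$ and
\[
\Phi(P,f):=\sum_xP(x)\Psi(v_x)+\mu\big((s-\bar v)f\big).
\]
This function is affine in each variable and weak* continuous in $f$, both domains are convex, and $B$ is weak* compact. Under these conditions Fan's minimax theorem~\cite{Fan} gives $\inf_P\max_{f\in B}\Phi=\max_{f\in B}\inf_P\Phi$. The right side is at most $a_n+\eta$ by \eqref{eq:cf}. So there is a $P$, depending on $L$, with
\begin{equation}
\label{eq:minimax}
\sum_xP(x)\Psi(v_x)+L\,\mu(|s-\bar v|)\le a_n+2\eta.
\end{equation}
In particular, $\bar v\to s$ in $L^1(\mu)$ as $L\to\infty$.

\emph{Correction of the output law.} Let $\theta:=\min(1,s/\bar v)$, with $\theta:=1$ where $\bar v=0$. Put $\tau_x:=1-\mu(\theta v_x)$ and $\tau:=\sum_xP(x)\tau_x=\mu((s-\bar v)^+)$. Define probability measures
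\[
V_x:=\Big(\theta v_x+\frac{\tau_x}\tau(s-\bar v)^+\Big)\mu,
\]
omitting the second term if $\tau=0$. Since $s=\theta\bar v+(s-\bar v)^+$, their average is $S_n$. Both $V_x$ and $W_x$ dominate $\theta v_x\mu$, so $\tv{V_x-W_x}\le\tau_x$. Thus $(P,V)$ is an $(n,\tau)$-approximation. By the log-sum inequality,
\begin{align*}
I(P,V)&\le\mu\Big(\theta\sum_xP(x)v_x\log\frac{v_x}{\bar v}\Big)+\sum_xP(x)\tau_x\log\frac{\tau_x}\tau\\
&\le\sum_xP(x)\Psi(v_x)-\Psi(\bar v)+\tau\log\frac1\tau.
\end{align*}
The second step uses $\tau_x\le1$, $\theta\le1$ and the pointwise nonnegativity of the sum multiplying $\theta$. As $L\to\infty$ we have $\tau\to0$ and $\eta\to0$, and Fatou's lemma gives $\liminf\Psi(\bar v)\ge\Psi(s)=\Delta_n$. With \eqref{eq:minimax}, this proves $r_n(S)\le a_n-\Delta_n$.
\end{proof}

Next we need one limit theorem for the target and one for the channel. The first is a form of the Shannon-McMillan theorem for densities due to Moy, Perez and Kieffer; see~\cite{Kieffer,Barron}. We include a short proof, using a device from~\cite{AC}, to identify the limit in the nonergodic case.

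\begin{lemma}
\label{lem:smb}
Let $S$ be stationary with $\Delta(S)<\infty$, and let $q_n:=\log(dS_n/d\mu_n)$. Then $\int\Delta(Q^y)S(dy)=\Delta(S)$, and $q_n(y)/n\to\Delta(Q^y)$ in $L^1(S)$.
\end{lemma}

\begin{proof}
Fix $h\in\cH_m$. Apply \eqref{eq:slide} with all $h_j=h$, and then \eqref{eq:change} with $u=\sqrt n$. The Borel-Cantelli lemma gives $\liminf_nq_n(y)/n\ge Q^y(h)/m$ almost surely. Taking the supremum over countably many $m$ and $h$, we get $\liminf_nq_n(y)/n\ge\Delta(Q^y)$ almost surely.

By \eqref{eq:change} with $G=0$ we have $S(q_n^-)\le1$, so $S(q_n^+)/n\to\Delta(S)$. Fatou's lemma gives $\int\Delta(Q^y)S(dy)\le\Delta(S)$, and \eqref{eq:convex} gives equality. By dominated convergence, $(\Delta(Q^y)-q_n^+(y)/n)^+\to0$ in $L^1(S)$. The integral of $\Delta(Q^y)-q_n^+(y)/n$ also tends to zero, so this difference tends to zero in $L^1(S)$.
\end{proof}

For a regular target, $\Delta(Q)=J(Q)<\infty$. Lemmas~\ref{lem:dual} and~\ref{lem:smb} then show that $r(Q)$ exists, and that $r(Q^y)=a(Q^y)-\Delta(Q^y)$ exists almost surely and is measurable, as announced.

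\begin{lemma}
\label{lem:lln}
Let $K$ satisfy (A) or (B), and let $f\in\cF_m$ and $\delta>0$. There are $L$ and functions $h_x\in\cH_{m,L}$, $x\in\sX$, such that
\[
\lim_{N\to\infty}\ \sup_{x\in\sX}K_x\Big\{\sum_{j=0}^{N-1}(h_{T^jx}-f)\circ T^j<-2\delta N\Big\}=0.
\]
\end{lemma}

\begin{proof}
By the definition of $\cF_m$, there are $L$ and $h_x\in\cH_{m,L}$ with
\begin{equation}
\label{eq:hx}
K_x(h_x-f)>-\delta\qquad\text{for all }x\in\sX.
\end{equation}
By stationarity, the sum in the lemma then has mean at least $-\delta N$ under $K_x$. Under (A), its variance is at most $8(L+\|f\|_\infty)^2N\sum_{k<N}\alpha_m(k)=o(N^2)$, and Chebyshev's inequality completes the proof.

Under (B), we use the Krylov-Bogolyubov averaging argument. A function that satisfies \eqref{eq:hx} at one input does so in a neighborhood of that input. Using a finite partition of unity and the convexity of $\cH_{m,L}$, we may therefore assume that $h_x(y)$ is jointly continuous. Then
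\[
g(x,y):=(h_x-f)(y)-K_x(h_x-f),\qquad
u_N(x):=\int\Big|\sum_{j<N}g(T^jx,T^jy)\Big|\,K_x(dy)
\]
are continuous. By Markov's inequality it suffices to prove $\sup_xu_N(x)/N\to0$.

For stationary ergodic $P$, the law $P\otimes K$ is ergodic and $g$ has mean zero under it, so $P(u_k)/k\to0$. By ergodic decomposition and bounded convergence, this holds for every stationary $P$. Cutting $\{0,\dots,N-1\}$ into blocks of length $k$ and averaging over the $k$ offsets gives
\[
u_N(x)\le\frac1k\sum_{j<N}u_k(T^jx)+2k\|g\|_\infty.
\]
Suppose that $u_N(x^{(N)})\ge\beta N$ along a subsequence, for some $\beta>0$. Any weak limit point $P$ of $\frac1N\sum_{j<N}\delta_{T^jx^{(N)}}$ along this subsequence is stationary and satisfies $P(u_k)/k\ge\beta$ for all $k$. This is a contradiction.
\end{proof}

We can now prove the estimate on which both directions of Theorem~\ref{thm:main} rest.

\begin{lemma}[Lower bound on the information density]
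\label{lem:density}
Let $K$ satisfy (A) or (B), and let $S$ be stationary with $\Delta(S)<\infty$. For each $n$, let $(X,Y,Z)$ be random variables such that $X$ takes finitely many values in $\sX$, $Y$ has law $K_{x,n}$ given $X=x$, and $Z$ has law $S$. Their joint law is otherwise arbitrary and may depend on $n$. Let $V_x$ be the law of $Z_1^n$ given $X=x$, and let
\[
i_n:=\log\frac{dV_X}{dS_n}(Z_1^n).
\]
Then, for all $c\in\R$ and $\delta>0$,
\[
\lim_{n\to\infty}\Pr\Big\{Y=Z_1^n,\ \frac{i_n}n<\min\big(r(Q^Z),c\big)-\delta\Big\}=0.
\]
\end{lemma}

\begin{proof}
Fix $f\in\cF_m$, take the $h_x$ from Lemma~\ref{lem:lln}, and set
\[
G_x:=\frac1m\sum_{j=0}^{n-m}h_{T^jx}\circ T^j,\qquad F:=\frac1m\sum_{j=0}^{n-m}f\circ T^j.
\]
Then $G_x\in\cH_n$ by \eqref{eq:slide}, and $V_x\ll S_n\ll\mu_n$. Each of the following inequalities holds with probability tending to one:
\begin{align*}
\log\frac{dV_X}{d\mu_n}(Z_1^n)&\ge G_X(Z)-\delta n&&\text{by \eqref{eq:change}, conditionally on $X$,}\\
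G_X(Y)&\ge F(Y)-2\delta n&&\text{by Lemma~\ref{lem:lln}, conditionally on $X$,}\\
F(Z)&\ge n\,Q^Z(f)/m-\delta n&&\text{by the definition of $Q^Z$,}\\
q_n(Z)&\le n\,\Delta(Q^Z)+\delta n&&\text{by Lemma~\ref{lem:smb}.}
\end{align*}
Almost surely $i_n=\log\frac{dV_X}{d\mu_n}(Z_1^n)-q_n(Z)$. On $\{Y=Z_1^n\}$ the four inequalities can be chained, so
\begin{equation}
\label{eq:onef}
\Pr\Big\{Y=Z_1^n,\ \frac{i_n}n<\frac{Q^Z(f)}m-\Delta(Q^Z)-5\delta\Big\}\to0.
\end{equation}
Let $f_l\in\cF_{m_l}$, $l\ge1$, be a countable family that realizes the supremum defining $a$. By Lemmas~\ref{lem:dual} and~\ref{lem:smb}, for $S$-almost every $z$,
\[
\rho_k(z):=\max_{l\le k}\frac{Q^z(f_l)}{m_l}-\Delta(Q^z)\ \uparrow\ r(Q^z).
\]
Applying \eqref{eq:onef} to $f_1,\dots,f_k$ gives
\[
\limsup_{n\to\infty}\Pr\Big\{Y=Z_1^n,\ \frac{i_n}n<\min(r(Q^Z),c)-6\delta\Big\}\le S\{z:\rho_k(z)<\min(r(Q^z),c)-\delta\}.
\]
The right side tends to zero as $k\to\infty$, and $\delta$ was arbitrary.
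\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
We may assume $Q\{y:r(Q^y)<R\}>0$. Choose $R'\in[0,R)$ such that the invariant set $A:=\{y:r(Q^y)\le R'\}$ satisfies
\[
Q(A)>0,\qquad1-Q(A)<Q\{y:r(Q^y)\ge R\}+t.
\]
The law $S:=Q(\,\cdot\mid A)$ is stationary, and $\tv{S_n-Q_n}\le1-Q(A)$. By \eqref{eq:convex} and Lemma~\ref{lem:smb} applied to $Q$, we have $\Delta(S)<\infty$. Lemma~\ref{lem:dual}, Lemma~\ref{lem:smb} applied to $S$, and \eqref{eq:convex} now give
\begin{equation}
\label{eq:mean}
r(S)=a(S)-\Delta(S)\le\int r(Q^y)\,S(dy)\le R'.
\end{equation}
In particular, every $r_n(S)$ is finite.

Choose an $(n,1/n)$-approximation $(P_n,V)$ of $S$ with $I(P_n,V)\le r_n(S)+1$. Let $X\sim P_n$. Given $X=x$, couple $Y\sim K_{x,n}$ and $Z_1^n\sim V_x$ maximally, and extend $Z_1^n$ to a sequence $Z\sim S$. Then $\Pr\{Y\neq Z_1^n\}\le1/n$.

Let $U_n:=i_n/n-r(Q^Z)$. By Lemma~\ref{lem:density} with $c=R'$, the negative part $U_n^-$ tends to zero in probability. Also $U_n^-\le R'+i_n^-/n$, and $\E\,i_n^-\le1$ because $\Pr\{i_n<-u\}\le e^{-u}$. Hence $\E\,U_n^-\to0$. On the other hand, $\E\,i_n=I(P_n,V)$, so \eqref{eq:mean} gives $\limsup_n\E\,U_n\le0$. It follows that $\E|U_n|\to0$. With $\gamma:=e^{n(R+R')/2}$, we conclude that $\Pr\{i_n>\log\gamma\}\to0$.

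It remains to apply the standard soft covering bound~\cite{Hayashi}. Draw the codewords independently from $P_n$ and let $V_\cC:=\frac1M\sum_lV_{\cC(l)}$. Split each density $dV_x/dS_n$ into the part where it is at most $\gamma$ and the rest. These densities have mean one under $P_n$, so at almost every point the sample average of the first parts has variance at most $\gamma/M$. The sample average of the second parts differs from its mean by at most $2\Pr\{i_n>\log\gamma\}$ in expected $L^1(S_n)$ norm. Therefore
\[
\E\tv{V_\cC-S_n}\le\frac12\sqrt{\frac\gamma M}+\Pr\{i_n>\log\gamma\}\to0.
\]
Since $\E\tv{K_\cC-V_\cC}\le1/n$, for large $n$ we obtain
\[
\E\tv{K_\cC-Q_n}\le Q\{y:r(Q^y)\ge R\}+t.
\]
Replacing one codeword changes $\tv{K_\cC-Q_n}$ by at most $1/M$. As in \cite[Theorem~31]{LCV}, McDiarmid's inequality shows that this distance exceeds its mean by more than $t$ with probability at most $\exp(-2t^2M)$.
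\end{proof}

\section{Converse Result}
\label{sec:converse}

The converse is a second application of Lemma~\ref{lem:density}. After proving it, we show that neither hypothesis of Theorem~\ref{thm:main} can be omitted.

\begin{theorem}
\label{thm:converse}
Let $K$ be a stationary channel satisfying (A) or (B), and let $Q$ be a regular target. Every sequence of codebooks $\cC_n$ of block length $n$ and rate $R$ satisfies
\[
\liminf_{n\to\infty}\tv{K_{\cC_n}-Q_n}\ge Q\{y:r(Q^y)>R\}.
\]
\end{theorem}

\begin{proof}
Let $X$ be a uniformly chosen codeword of $\cC_n$ and let $Y\in\cY^n$ be the channel output. Couple $Y$ maximally with $Z_1^n\sim Q_n$, and extend $Z_1^n$ to $Z\sim Q$. Each value of $X$ has probability at least $1/M$. In the notation of Lemma~\ref{lem:density}, this gives $V_x\le MQ_n$, and so $i_n\le\log M$ almost surely.

Fix $\delta>0$. For large $n$ we have $i_n/n<R+\delta$. Lemma~\ref{lem:density} with $c=R+2\delta$ therefore gives $\Pr\{Y=Z_1^n,\ r(Q^Z)>R+2\delta\}\to0$. Consequently,
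\[
1-\tv{K_{\cC_n}-Q_n}=\Pr\{Y=Z_1^n\}\le Q\{y:r(Q^y)\le R+2\delta\}+o(1).
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{remark}[The assumption on the channel]
Consider a binary channel that tosses one fair coin and then either copies the entire input or outputs independent fair bits. It is stationary and continuous. Let $Q$ be the law of independent fair bits. The only input inducing $Q$ is $Q$ itself, so \eqref{eq:stationary} gives $r(Q)=\frac12\log2$. However, $\tv{K_\cC-Q_n}$ is half the distance between $Q_n$ and the law of the first $n$ symbols of a random codeword. Hence $\varepsilon_n(R)\to\frac12$ for all $R<\log2$, and both limits in part 1 of Theorem~\ref{thm:main} fail.
\end{remark}

\begin{remark}[The assumption on the target]
Without regularity there may be no threshold rate at all, even for an ergodic target and the noiseless channel on a countable alphabet. Let $\vartheta$ be a uniformly distributed $2$-adic integer, and let $\kappa_j$ be the largest $k$ such that $2^k$ divides $\vartheta+j$. For $k\ge0$, let $U^{(k)}$ be a stationary Markov chain on $2^{2^k}$ symbols that is redrawn uniformly with probability $4^{-k}$ at each step and otherwise stays put. Take all these objects independent, and let $Q$ be the law of $Y_j:=(\kappa_j,U^{(\kappa_j)}_j)$. It is ergodic, being a factor of the product of an ergodic rotation and a mixing process.

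Given $R$, choose $k$ with $n(R+1)\le2^k\log2<2n(R+1)$. With probability $n2^{-k-1}$, some $j\in\{1,\dots,n\}$ has $\kappa_j=k$. Then $Y_j$ is uniform on at least $e^{n(R+1)}$ symbols, of which at most $nM$ occur in the first $n$ positions of the codewords. Thus $\liminf_n\varepsilon_n(R)\ge\log2/(4(R+1))$, and no rate is achievable.

Now choose $k$ with $4n\le2^k<8n$. With probability at least $3/4$, all of $\kappa_1,\dots,\kappa_n$ are less than $k$. On this event $Y_1^n$ is determined by $\vartheta\bmod2^k$ and the first $n$ values of the chains $U^{(l)}$, $l<k$. These data have entropy at most
\[
k\log2+\sum_{l<k}\Big(2^l\log2+n\big(H_2(4^{-l})+2^{-l}\log2\big)\Big)\le Cn,
\]
where $H_2$ is the binary entropy and $C$ is an absolute constant. By Markov's inequality, applied to the self-information of the data, some set of at most $e^{4Cn}$ strings has $Q_n$-probability at least $1/2$. Rounding the conditional law on this set to multiples of $1/M$ gives $\limsup_n\varepsilon_n(R)\le1/2$ for $R>4C$. So the strong converse fails.
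\end{remark}

\section{Evaluation of the Region}
\label{sec:eval}

For any input law $P$, put $b_n(P):=\int D(K_{x,n}\|\mu_n)\,P(dx)$. If $(PK)_n=Q_n$, then every $f\in\cF_n$ satisfies $Q(f)=\int K_x(f)P(dx)\le b_n(P)$, and hence
\begin{equation}
\label{eq:ab}
a_n(Q)\le b_n(P)=I(X;Y_1^n)+\Delta_n(Q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Part 1 follows from Lemma~\ref{lem:dual}, since $a(Q)=\sup_na_n(Q)/n$ and $\Delta(Q)=J(Q)$.

For part 2, note that $b_n(P)$ is superadditive for stationary $P$ by \eqref{eq:super}. So $b(P):=\lim_nb_n(P)/n=\sup_nb_n(P)/n$ exists. If $PK=Q$, then \eqref{eq:ab} shows that $\bar I(P)$ exists and that $\bar I(P)=b(P)-\Delta(Q)\ge r(Q)$.

Conversely, suppose $r(Q)<\infty$. By Lemma~\ref{lem:dual} and \eqref{eq:golden}, there are $(n,1/n)$-approximations $(P_n,V)$ of $Q$ with $\sum_xP_n(x)D(V_x\|\mu_n)\le a_n(Q)+1$. By compactness, a subsequence of $\bar P_n:=\frac1n\sum_{j=0}^{n-1}P_n\circ T^{-j}$ converges weakly to a stationary $P$. For $f\in C(\cY^m)$ and $0\le j\le n-m$,
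\[
\Big|\sum_xP_n(x)K_{T^jx}(f)-Q(f)\Big|\le\frac{2\|f\|_\infty}n.
\]
Since $x\mapsto K_x(f)$ is continuous, this implies $PK=Q$. Next, \eqref{eq:slide} gives
\[
\frac1m\sum_{j=0}^{n-m}D_L(K_{T^jx,m})\le D_{nL/m}(K_{x,n})\le D(V_x\|\mu_n)+\frac{2nL}m\tv{V_x-K_{x,n}}.
\]
Average over $P_n$ and add the $m-1$ missing terms, each of which is at most $L/m$. This yields
\[
\frac1m\int D_L(K_{x,m})\,\bar P_n(dx)\le\frac{a_n(Q)+1+3L}n.
\]
The integrand is nonnegative and lower semicontinuous, so $\frac1m\int D_L(K_{x,m})P(dx)\le a(Q)$. Letting $L\to\infty$ and taking the supremum over $m$ gives $b(P)\le a(Q)$. Thus $\bar I(P)=r(Q)$.

Now let $Q$ be ergodic, and let $P^x$ be the ergodic components of this $P$. For almost every $x$, the stationary law $P^xK$ is carried by $\{y:Q^y=Q\}$, and so equals $Q$ by \eqref{eq:decomp}. Since $b_n$ is linear, Fatou's lemma gives $\int b(P^x)P(dx)\le b(P)$. Hence some $P^x$ is also a minimizer.

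In part 3 we have $\Delta_n(Q)=0$, so $r(Q)\ge r_1(Q)$ by \eqref{eq:sup}. In a $(1,\delta)$-approximation we may merge inputs with the same symbol $x_1$ and average their $V_x$. By convexity, this increases neither the tolerance nor the mutual information. The $n$-fold product is then an $(n,n\delta)$-approximation with $n$ times the mutual information, so $r_n(Q)\le nr_1(Q)$. Finally, every stationary $P$ with $PK=Q$ satisfies $\bar I(P)\ge b_1(P)=I(X_1;Y_1)$, with equality for i.i.d.\ $P$. The last assertion therefore follows from part 2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Both covariance functions tend to zero by the Riemann-Lebesgue lemma. The $n\times n$ covariance matrices $\Sigma_\xi$ and $\Sigma_Q$ are nonsingular because the spectral densities are positive almost everywhere. So the channel satisfies (A) and $Q$ is ergodic. Szeg\H o's theorem~\cite{GS} states that $\frac1n\log\det\Sigma_Q\to\frac1{2\pi}\int_{-\pi}^\pi\log\phi_Q$, and likewise for $\xi$, where spectral densities are normalized so that the variance is $\frac1{2\pi}\int_{-\pi}^\pi\phi$. In particular, $Q$ is regular. Since $g_0\neq0$, the laws $K_{x,n}$ are exactly the translates of $\mathcal N(0,\Sigma_\xi)$.

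Suppose $\phi_Q<\phi_\xi$ on a set of positive measure. Then $u^{\mathsf T}\Sigma_Qu<u^{\mathsf T}\Sigma_\xi u$ for some $n$ and $u\in\R^n$. The slab $B:=\{y:|u^{\mathsf T}y|\le1\}$ satisfies $\sup_xK_{x,n}(B)<Q_n(B)$. So there is no $(n,\delta)$-approximation for small $\delta$, and $r(Q)=\infty$ by \eqref{eq:sup}.

Otherwise $\Sigma_Q-\Sigma_\xi$ is positive semidefinite for every $n$, and a Gaussian translation with this covariance induces $Q_n$. Write $\mathsf h$ for differential entropy. Lemma~\ref{lem:dual} and \eqref{eq:ab} give $r_n(Q)\le\mathsf h(Q_n)-\mathsf h(\xi_1^n)$.

For the reverse bound, take an $(n,\delta)$-approximation $(P,V)$ and let $X\sim P$. Given $X$, couple $Z\sim V_X$ maximally with the channel output $Y$. Let $E$ be the indicator of $\{Y\neq Z\}$ and let $p:=\Pr\{E=1\}\le\delta$. Given $E=0$, the vector $Z$ differs by a function of $X$ from the noise, whose conditional second moment matrix is at most $\Sigma_\xi/(1-p)$. Given $E=1$, the second moment matrix of $Z$ is at most $\Sigma_Q/p$. Gaussian laws maximize entropy under such constraints, so
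\[
\mathsf h(Z\mid X)\le\mathsf h(Z\mid X,E)+H_2(p)\le(1-p)\,\mathsf h(\xi_1^n)+p\,\mathsf h(Q_n)+\Big(\frac n2+1\Big)H_2(p).
\]
Since $I(P,V)=\mathsf h(Q_n)-\mathsf h(Z\mid X)$, letting $\delta\to0$ gives
\[
r_n(Q)=\mathsf h(Q_n)-\mathsf h(\xi_1^n)=\frac12\log\frac{\det\Sigma_Q}{\det\Sigma_\xi}.
\]
Szeg\H o's theorem now yields the stated value of $r(Q)$.
\end{proof}

\end{document}
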